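# A short convergence proof for Levenberg-Marquardt methods with generalized regularization terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariizumi, Yamakawa, and Yamashita introduced a Levenberg-Marquardt method (LMM) for nonlinear equations $F(x)=0$ whose regularization term is comparable to $\|d\|^p$, where $0<p\le 3$. Their main theorem states that, under a regularity condition on this term and a specific parameter rule, the accumulation points of the method with Armijo's line search are stationary for $\|F\|^2/2$. It also states that the iterates converge quadratically if they accumulate at a solution and further assumptions hold. These include a Lipschitz continuous Jacobian, a local error bound, a bound on the subgradients of the regularization term, and a restriction on the Armijo parameter.

We give a short and self-contained proof of the whole theorem. The quadratic rate comes from one expansion of the gradient of $\|F\|^2/2$ at the trial point, so neither singular value decompositions nor a comparison with the ordinary LMM is needed. The proof does not use the boundedness of the iterates or the Polyak-Łojasiewicz assumption in the original statement, and it allows every Armijo parameter in $(0,1/2)$.

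*Keywords:* Nonlinear equation; Levenberg-Marquardt method; Local error bound; Global convergence; Quadratic convergence

## 1. Introduction

Let $F\colon\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable. This paper is concerned with the system

$$F(x)=0. \tag{1}$$

Its solution set is denoted by $X^*$, and its merit function by $\phi(x):=\|F(x)\|^2/2$.

Levenberg-Marquardt methods (LMMs) [1, 2] obtain a search direction for (1) by minimizing the squared residual of the linearized system plus a term $\mu_k\|d\|^2$. Yamashita and Fukushima [3] showed that, for $\mu_k=\|F(x^k)\|^2$, a local error bound can replace nonsingularity of the Jacobian in the proof of a quadratic rate. For $\mu_k=\|F(x^k)\|^\delta$ with $\delta\in[1,2]$, their argument gives only the order $1+\delta/2$. Fan and Yuan [4] recovered the order two by means of the singular value decomposition (SVD). Behling and Fischer [5] treated inexact and constrained LMMs by another route, which passes through a perturbed optimality system, an upper Lipschitz property of its solutions, and the abstract framework of Fischer [6]. Later developments can be found in [7] and in the survey [8].

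Ariizumi, Yamakawa, and Yamashita [9] replaced $\|d\|^2$ with a general function $\psi(d)$, such as the $L_1$ norm or the cube of the $L_2$ norm. Their main result [9, Theorem 4] establishes global and quadratic convergence of the resulting method, under assumptions recalled below. Its proof, the only one known to us, rests on fourteen lemmas and three preliminary theorems, several of which are taken or adapted from [4]. It first obtains superlinear convergence. It then improves the rate by comparing the search direction with that of the ordinary LMM along the singular subspaces of the Jacobian.

We prove the same theorem directly. The error bound implies that $\|F\|$ is at most a constant multiple of $\|\nabla\phi\|$ near a solution. The optimality condition of the subproblem, together with the subgradient bound assumed in [9], shows that $\nabla\phi(x^k+d^k)$ is of order $\|F(x^k)\|^2$. Hence $F(x^k+d^k)$ is of that order too. One telescoping inequality then gives both the convergence of the iterates and their rate. Only elementary calculus is used.

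Several ingredients are borrowed, although we prove everything that we need. Testing the subproblem with the step to a nearest solution is due to [3]. Transferring the error bound to the stationarity system is the idea used in [5], which is the closest earlier argument, and related implications for general $C^2$ functions appear in [10]. Estimating the gradient at the trial point is familiar from cubic regularization [11]. The continuity argument for Armijo's rule is standard [12], and the telescoping step is a simple form of the capture argument in [13]. Our contribution is to combine these ideas into a direct proof for general $\psi$ that needs no auxiliary method and no abstract convergence theorem.

Section 2 recalls the method, and Section 3 proves its global convergence. Section 4 estimates one full step near a solution. Section 5 deals with the line search and completes the proof of the main theorem. Section 6 contains concluding comments.

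Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $F'(x)$ is the Jacobian, so that $\nabla\phi(x)=F'(x)^\top F(x)$. The closed ball with center $c$ and radius $r$ is written $N(c,r)$, and $\mathrm{dist}(x,X^*)$ is the distance from $x$ to $X^*$.

## 2. The Generalized Levenberg-Marquardt Method

Let $\psi\colon\mathbb{R}^n\to\mathbb{R}$ satisfy

$$\gamma_1\|d\|^p\le\psi(d)\le\gamma_2\|d\|^p\quad\text{for all } d\in\mathbb{R}^n, \tag{2}$$

where $0<\gamma_1\le\gamma_2$ and $0<p\le3$. Convexity of $\psi$ is not assumed. For an iterate $x^k$, we write

$$r_k:=\|F(x^k)\|,\qquad J_k:=F'(x^k),\qquad g^k:=\nabla\phi(x^k).$$

The method of [9] is based on the subproblem

$$\underset{d\in\mathbb{R}^n}{\text{minimize}}\quad \theta_k(d):=\|F(x^k)+J_kd\|^2+\mu_k\psi(d). \tag{3}$$

**Algorithm 1** ([9, Algorithm 1])

1. Take $\alpha,\beta\in(0,1)$ and $x^0\in\mathbb{R}^n$, and put $k:=0$.
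2. Terminate if $g^k=0$.
3. Compute a global minimizer $d^k$ of (3).
4. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying
$$\phi(x^k+td^k)-\phi(x^k)\le\alpha t\,(g^k)^\top d^k. \tag{4}$$
5. Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 2.

The next assumption combines Assumptions 1 and 2 of [9] in the form in which they enter the main theorem.

**Assumption 1.** *For some $\delta\in[1,2]$, one of the following holds.*

(a) *The gradient $\nabla\psi$ exists near $0$ and is continuous at $0$, and $\mu_k=r_k^{2-p+\delta}$.*

(b) *There is $M>0$ such that $\|\eta\|\le M$ for all $d$ near $0$ and all $\eta\in\partial\psi(d)$, and $\mu_k=\min\{r_k^{2-p+\delta},\ \|g^k\|/M\}$.*

If the algorithm terminates, its last iterate is stationary. We therefore consider infinite sequences, for which $\|g^k\|$, $r_k$, and $\mu_k$ are positive. As in [9], the existence of $d^k$ is part of the hypothesis that the algorithm generates a sequence. It is automatic when $\psi$ is lower semicontinuous.

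Put $v^k:=F(x^k)+J_kd^k$. The first-order optimality condition of (3) reads

$$2J_k^\top v^k+\mu_k\eta^k=0,\qquad \eta^k\in\partial\psi(d^k), \tag{5}$$

and $\eta^k=\nabla\psi(d^k)$ if $\psi$ is differentiable at $d^k$. Condition (5), on which [9] also relies, is all that we require of the notion of subgradient. It holds for the Fréchet subdifferential and every larger one, and in particular for the usual subdifferential of a convex $\psi$.

**Lemma 1.** *Under Assumption 1, every iteration satisfies*

$$\gamma_1\mu_k\|d^k\|^p\le r_k^2-\|v^k\|^2\le-2(g^k)^\top d^k. \tag{6}$$

*In particular, $\|v^k\|\le r_k$, the step size $t_k$ exists, and $\{\phi(x^k)\}$ is nonincreasing.*

*Proof.* The first inequality follows from (2) and $\theta_k(d^k)\le\theta_k(0)=r_k^2$. The second follows from $\|v^k\|^2=r_k^2+2(g^k)^\top d^k+\|J_kd^k\|^2$. Thus $d^k$ is zero or a descent direction, and in both cases (4) holds for all small $t>0$ with a nonpositive right-hand side. $\square$

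## 3. Global Convergence of Algorithm 1

**Theorem 1.** *Under Assumption 1, every accumulation point of a sequence $\{x^k\}$ generated by Algorithm 1 is a stationary point of $\phi$.*

*Proof.* Suppose that $x^k\to\bar x$ along a subsequence and that $\bar g:=\nabla\phi(\bar x)\ne0$. All limits below are taken along this subsequence. Since $F(\bar x)\neq0$, the parameter $\mu_k$ has a finite positive limit. By (6), the directions $d^k$ are bounded, so we may also assume that $d^k\to\bar d$.

If $\bar d=0$, then (5) gives $\mu_k\|\eta^k\|\to2\|\bar g\|$. This is impossible in case (a), where $\eta^k\to\nabla\psi(0)=0$ because $0$ minimizes $\psi$. It is also impossible in case (b), where $\mu_k\|\eta^k\|\le\|g^k\|$ for large $k$. Hence $\bar d\ne0$, and (6) yields $\bar g^\top\bar d<0$.

As $\alpha<1$, we can fix $t\in\{1,\beta,\beta^2,\dots\}$ with $\phi(\bar x+t\bar d)-\phi(\bar x)<\alpha t\,\bar g^\top\bar d$. By continuity, this $t$ satisfies (4) for all large $k$ in the subsequence. For such $k$ we have $t_k\ge t$, and therefore

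$$\phi(x^{k+1})-\phi(x^k)\le\alpha t\,(g^k)^\top d^k\to\alpha t\,\bar g^\top\bar d<0.$$

But the left-hand side tends to zero, since $\{\phi(x^k)\}$ is nonincreasing and nonnegative. This is a contradiction. $\square$

## 4. Local Estimates without Line Search

We now fix $x^*\in X^*$ and study the trial point $x^k+d^k$ when $x^k$ is near $x^*$. The first assumption below is Assumption 3 of [9]. The second is Assumption 7 of [9], required here only for the subgradient in (5).

**Assumption 2.** *There are $b,L,c_1>0$ such that, for all $x,y\in N(x^*,b)$,*

$$\|F'(y)-F'(x)\|\le L\|y-x\|,\qquad c_1\,\mathrm{dist}(x,X^*)\le\|F(x)\|.$$

**Assumption 3.** *There is $\bar\gamma>0$ such that $\mu_k\|\eta^k\|\le\bar\gamma r_k^2$ whenever $x^k$ is sufficiently close to $x^*$.*

From now on, $A=O(B)$ means that $\|A\|\le CB$ whenever the point under consideration, $x$ or $x^k$, lies in $N(x^*,\varepsilon)$. The constants $C,\varepsilon>0$ depend neither on that point nor on $k$. In particular, this notation does not presuppose that $\{x^k\}$ converges.

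Let Assumption 2 hold, and put $u:=\max\{\|F'(x)\| : x\in N(x^*,b)\}$. Integrating $F'$ along segments gives, for $x,y\in N(x^*,b)$,

$$\|F(x)\|\le u\|x-x^*\|,\qquad \|F(y)-F(x)-F'(x)(y-x)\|\le\frac L2\|y-x\|^2. \tag{7}$$

For $x\in N(x^*,b/2)$, let $x+s(x)$ be a point of the closed set $X^*$ nearest to $x$. It belongs to $N(x^*,b)$ because $\|s(x)\|\le\|x-x^*\|$. Hence the error bound and (7) give

$$\|s(x)\|\le\|F(x)\|/c_1,\qquad F(x)+F'(x)s(x)=O(\|F(x)\|^2). \tag{8}$$

The first consequence is a local Polyak-Łojasiewicz inequality, which thus need not be assumed.

**Lemma 2.** *Under Assumption 2, $\|F(x)\|\le(2/c_1)\|\nabla\phi(x)\|$ for all $x$ sufficiently close to $x^*$.*

*Proof.* By (8),

$$\begin{aligned}\|F(x)\|^2&=F(x)^\top\bigl(F(x)+F'(x)s(x)\bigr)-\nabla\phi(x)^\top s(x)\\ &\le O(\|F(x)\|^3)+\|\nabla\phi(x)\|\,\|F(x)\|/c_1.\end{aligned}$$

Near $x^*$ the cubic term is at most $\|F(x)\|^2/2$, and the claim follows. $\square$

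The next lemma is the core of the proof. It uses Lemma 2 twice, first at $x^k$ and then at $x^k+d^k$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Then*

(i) *$d^k=O(r_k)$;*

(ii) *if Assumption 3 also holds, then $F(x^k+d^k)=O(r_k^2)$ and $v^k=O(r_k^2)$.*

*Proof.* (i) We may assume that $r_k\le1$. Since $\delta\le2$, we have $r_k^{4-p}\le r_k^{2-p+\delta}$. Since $p\le3$, Lemma 2 gives $r_k^{4-p}\le r_k=O(\|g^k\|)$. Thus $r_k^{4-p}=O(\mu_k)$ in both cases of Assumption 1. By (2), the minimality of $d^k$, and (8),

$$\gamma_1\|d^k\|^p\le\frac{\theta_k(d^k)}{\mu_k}\le\frac{\theta_k(s(x^k))}{\mu_k}\le\frac{O(r_k^4)}{\mu_k}+\gamma_2\Bigl(\frac{r_k}{c_1}\Bigr)^p=O(r_k^p).$$

(ii) Put $y:=x^k+d^k$. By (i) and (7), $y-x^*=O(\|x^k-x^*\|)$, so all the local estimates apply at $y$ when $x^k$ is close enough to $x^*$. In particular,

$$F'(y)=J_k+O(r_k),\qquad F(y)=v^k+O(r_k^2). \tag{9}$$

We multiply these expansions and use $\|J_k\|\le u$ and $\|v^k\|\le r_k$. Together with (5) and Assumption 3, this gives

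$$\nabla\phi(y)=F'(y)^\top F(y)=J_k^\top v^k+O(r_k^2)=-\tfrac12\mu_k\eta^k+O(r_k^2)=O(r_k^2).$$

Lemma 2 at $y$ now yields $F(y)=O(r_k^2)$, and then $v^k=O(r_k^2)$ by (9). $\square$

**Remark 1.** If $\psi$ is convex, Assumption 3 follows from Assumptions 1 and 2. Indeed, the subgradient inequality, (2), and Lemma 3(i) give

$$r_k\|\eta^k\|=\max_{\|w\|=r_k}(\eta^k)^\top w\le\max_{\|w\|=r_k}\psi(d^k+w)=O(r_k^p).$$

Since $\mu_k\le r_k^{2-p+\delta}$ and $\delta\ge1$, we obtain $\mu_k\|\eta^k\|=O(r_k^{1+\delta})=O(r_k^2)$.

## 5. Local Convergence of Algorithm 1

It remains to show that the line search accepts the trial point and that the iterates stay near $x^*$. We allow either of two conditions on $\alpha$. The second is Assumption 8 of [9], and we shall see that it implies the first.

**Assumption 4.** *One of the following holds.*

(a) *$\alpha<1/2$.*

(b) *$\alpha\omega<1$, where*

$$\omega:=\frac{2c_2^2u^2}{c_1^2}+\frac{b\bar\gamma c_2}{2}$$

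*and $c_2>0$ is a constant such that $\|d^k\|\le c_2\,\mathrm{dist}(x^k,X^*)$ whenever $x^k\in N(x^*,b/2)$.*

**Lemma 4.** *Let $x^*\in X^*$ be an accumulation point of $\{x^k\}$, and let Assumptions 1–4 hold. Then $\alpha<1/2$, and $t_k=1$ whenever $x^k$ is sufficiently close to $x^*$.*

*Proof.* Under Assumption 4(b), every $x^k\in N(x^*,b/2)$ satisfies

$$r_k-\|v^k\|\le\|J_kd^k\|\le(uc_2/c_1)\,r_k.$$

Divide by $r_k$ and let $x^k\to x^*$ along a subsequence. Since $v^k=O(r_k^2)$, we get $uc_2/c_1\ge1$, and so $\omega\ge2$. Hence $\alpha<1/2$ in both cases.

By Lemma 3(ii), $\phi(x^k+d^k)=O(r_k^4)$ and $(g^k)^\top d^k=F(x^k)^\top(v^k-F(x^k))=-r_k^2+O(r_k^3)$. Consequently,

$$\phi(x^k+d^k)-\phi(x^k)-\alpha(g^k)^\top d^k=\bigl(\alpha-\tfrac12\bigr)r_k^2+O(r_k^3). \tag{10}$$

The right-hand side is negative when $x^k$ is close enough to $x^*$, so $t=1$ satisfies (4). $\square$

We can now prove the main theorem.

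**Theorem 2.** *Let Assumption 1 hold, and let $\{x^k\}$ be a sequence generated by Algorithm 1. Then every accumulation point of $\{x^k\}$ is a stationary point of $\phi$. If an accumulation point $x^*$ solves (1) and Assumptions 2–4 hold at $x^*$, then the whole sequence converges to $x^*$, and*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).$$

*Proof.* The first assertion is Theorem 1. By Lemmas 3 and 4, there are $C>0$ and $\varepsilon\in(0,b]$ such that $x^k\in N(x^*,\varepsilon)$ implies

$$x^{k+1}=x^k+d^k,\qquad\|d^k\|\le Cr_k,\qquad r_{k+1}\le Cr_k^2\le r_k/2.$$

For such $k$ we have $r_k\le2(r_k-r_{k+1})$, and thus

$$\|x^{k+1}-x^k\|\le2C(r_k-r_{k+1}). \tag{11}$$

Put $V_k:=\|x^k-x^*\|+2Cr_k$. By (11), $V_k\le\varepsilon$ implies $V_{k+1}\le V_k$. Since $x^*$ is an accumulation point and $F(x^*)=0$, a subsequence of $\{V_k\}$ tends to zero. Hence $\{V_k\}$ is eventually nonincreasing and tends to zero, which shows that $x^k\to x^*$.

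For large $k$, summing (11) over the indices $k+1,k+2,\dots$ and using (7) gives

$$\|x^{k+1}-x^*\|\le2Cr_{k+1}\le2C^2r_k^2\le2C^2u^2\|x^k-x^*\|^2. \qquad\square$$

**Remark 2.** Theorem 2 contains [9, Theorem 4], since the hypotheses of the latter include Assumptions 1–4 above. Two of its hypotheses have not been used. One is the boundedness of $\{x^k\}$. The other is Assumption 6 of [9], which requires $2-p+\delta\ge1$ and a Polyak-Łojasiewicz inequality when $\psi$ is not continuously differentiable at $0$.

**Remark 3.** The constant $1/2$ in Assumption 4(a) cannot be increased. Suppose that Assumptions 1–3 hold, that $x^k\to x^*$, and that $\alpha>1/2$. By (10), $t_k\le\beta$ for all large $k$. By (7) and Lemma 3, $F(x^{k+1})=(1-t_k)F(x^k)+O(r_k^2)$, so eventually $r_{k+1}\ge(1-\beta)r_k/2$. Thus $\|x^k-x^*\|\ge r_k/u$ is bounded below by a positive geometric sequence, which excludes quadratic convergence.

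## 6. Conclusions

We have given an elementary proof of the global and quadratic convergence theorem of [9]. Estimating $\nabla\phi$ at the trial point replaces the preliminary superlinear analysis, the auxiliary LMM direction, and the SVD estimates. The same argument shows that the boundedness hypothesis and Assumption 6 of [9] can be omitted, that any $\alpha\in(0,1/2)$ is admissible, and that the subgradient bound follows from Assumptions 1 and 2 when $\psi$ is convex.

## References

[1] K. Levenberg, A method for the solution of certain non-linear problems in least squares, Quarterly of Applied Mathematics 2 (1944) 164–168.

[2] D. W. Marquardt, An algorithm for least-squares estimation of nonlinear parameters, Journal of the Society for Industrial and Applied Mathematics 11 (1963) 431–441.

[3] N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, in: G. Alefeld, X. Chen (Eds.), Topics in Numerical Analysis, Springer, Vienna, 2001, pp. 239–249.

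[4] J.-Y. Fan, Y.-X. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, Computing 74 (2005) 23–39.

[5] R. Behling, A. Fischer, A unified local convergence analysis of inexact constrained Levenberg-Marquardt methods, Optimization Letters 6 (2012) 927–940.

[6] A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, Mathematical Programming 94 (2002) 91–124.

[7] N. Marumo, T. Okuno, A. Takeda, Majorization-minimization-based Levenberg-Marquardt method for constrained nonlinear least squares, arXiv:2004.08259.

[8] A. Fischer, A. F. Izmailov, M. V. Solodov, The Levenberg-Marquardt method: an overview of modern convergence theories and more, Computational Optimization and Applications 89 (2024) 33–67.

[9] S. Ariizumi, Y. Yamakawa, N. Yamashita, Convergence properties of Levenberg-Marquardt methods with generalized regularization terms, Applied Mathematics and Computation 463 (2024) 128365.

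[10] Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[11] Y. Nesterov, B. T. Polyak, Cubic regularization of Newton method and its global performance, Mathematical Programming 108 (2006) 177–205.

[12] E. Polak, Optimization: Algorithms and Consistent Approximations, Springer, New York, 1997.

[13] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM Journal on Optimization 16 (2005) 531–547.
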